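# The Price of Composing Optimizer Geometries: A Sharp Margin Threshold for Steepest-Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Following a steepest descent step with an entropic mirror step is meant to combine bounded updates with an $L_1$ bias. The existing guarantee for this composition is asymptotic, and we determine how much of it can be made quantitative. We study linear classification with the exponential loss, features in $[-1,1]$, equal positive initial weights, and steepest descent in $L_p$ for $1<p<\infty$. For data with $L_1$ margin $\rho$, the answer is an explicit threshold $\mu_p(\rho)$. If it is positive, the composed flow comes within any fixed $\varepsilon$ of it in time logarithmic in the problem size (polynomial for normalized steps). If it is below $\rho$, exceeding it by $\varepsilon$ can take time exponential in the dimension, both for the flow and for every bounded step size schedule. On a suitable population in fixed dimension, the delay lasts forever. The threshold equals $\rho$ for every $\rho$ only when $p=2$. For $p=4$ and $\rho=1/2$ it is $1/27$.

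## 1 Introduction

Steepest descent controls the size of an update, while entropic mirror descent concentrates weight on few features. Jacobs, Jain and Burkholz [1] propose to obtain both effects by applying the mirror operator to the output of the steepest operator, and they build the HORST optimizer on this principle. Its theoretical support is their Theorem 4.7. It states that, for every integer $p\ge2$, the composed flow converges in direction to a KKT point of the $L_1$ margin problem on separable data. Read this way, the choice of $p$ costs nothing in sparsity.

An implicit bias is useful only if training reaches it. For $p=2$ the composition is a multiplicative weights method, which finds a large $L_1$ margin quickly. It is therefore natural to look for a rate that covers other $p$, especially the large values that resemble sign descent.

We show that no subexponential rate exists for $p\neq2$, and we identify the largest margin for which a fast rate does exist. The obstacle is the nonlinearity of the steepest operator. A sparse classifier may rely on features that are each very helpful on some examples and slightly harmful on others. For $p>2$, the operator amplifies the small harms relative to the large gains. If the loss focuses on one example after another, these features then grow more slowly than features that are mediocre everywhere. We construct data on which descent keeps shifting its focus in this way for exponentially long.

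**Contributions** (in the linear setting of §3):

- We give an explicit threshold $\mu_p(\rho)$ and show that, when it is positive, the flow reaches it at rate $O(1/t)$ (Theorem 4.1).
- When $\mu_p(\rho)<\rho$, we prove that any larger margin needs time $e^{\Omega(n)}$ on some datasets in dimension $n$ with only eight distinct feature values (Theorem 4.2). After a constant time and throughout this delay, the weights that carry the max-margin classifier are the first to be removed by magnitude pruning.
- Under the same condition, we give a distribution in fixed dimension on which the iterates converge to the wrong support (Theorem 4.3). Hence the guarantee of [1] does not extend to population losses for any $p>2$.

## 2 Related work

**Implicit bias of the two operators.** Steepest descent maximizes the margin in its own norm [2, 3], and its normalized version has polynomial rates on linear models [4]. Mirror flow maximizes the margin defined by a horizon function [5]. Steepest mirror flows were introduced in [6]. The closest result to ours is the theorem of [1], which combines [3] and [6] and gives no rate.

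Our upper bound builds on two known ideas. One is the potential argument for multiplicative weights [7], which underlies the familiar case $p=2$. The other is the monotone soft margin of [8], in the form that Jacobs and Montúfar [9] use for the hyperbolic entropy.

**Slow implicit bias.** The $L_1$ bias can be delayed by a large initialization [10] or by a large smoothing parameter in the mirror map [9]. In our lower bounds both parameters are fixed and arbitrary, and the margin is a constant. Chains of stages with geometrically growing lengths are known from non-convex optimization [11]. Here the loss is convex, and the case $p=2$ solves the same instances quickly.

**Evolutionary dynamics.** With the entropy map, the normalized weights follow a replicator equation with a nonlinear payoff transformation. Hofbauer and Weibull [12] showed that a non-convex transformation can let a strategy survive although a mixture of other strategies dominates it; see also Viossat [13]. Our cyclic informative features use their idea. In those works the cycling is supplied by a prescribed opponent or by a rock-paper-scissors game. In our setting the opponent is the softmax of the learner's own margins, and the flow decreases a convex loss. The main new step is to make such a descent generate the cycling itself.

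## 3 Composed dynamics and the margin threshold

**Data.** Write $z_i=y_ix_i\in I^n$, where $I=[-1,1]$. We also treat $I=[0,1]$. Define

$$\mathcal L(\theta)=\sum_i\pi_ie^{-\langle\theta,z_i\rangle},\qquad \lambda_i(\theta)=\frac{\pi_ie^{-\langle\theta,z_i\rangle}}{\mathcal L(\theta)},\qquad g(\theta)=-\nabla\log\mathcal L(\theta)=\sum_i\lambda_i(\theta)z_i .$$

For a *dataset* of $K$ examples, every $\pi_i$ equals $1$. For a *population*, $\pi$ is a probability vector on countably many examples. The $L_1$ margin is

$$\operatorname{mar}(\theta)=\inf_i\langle\theta,z_i\rangle/\|\theta\|_1 .$$

**Composed operator.** Fix $p\in(1,\infty)$ with conjugate exponent $q$, and let $\phi(x)=\operatorname{sign}(x)|x|^{q-1}$ act coordinatewise. The steepest descent direction in $L_p$ is $\phi(g)/\|g\|_q^{q-1}$. The mirror operator multiplies it by $\sqrt{\theta^2+\gamma^2}$, where $\gamma=0$ gives the entropy and $\gamma>0$ the hyperbolic entropy. Up to a change of time, the composed flow of [1] is

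$$\dot\theta=\sqrt{\theta^2+\gamma^2}\odot\phi(g(\theta)),\qquad\theta(0)=a\mathbf 1,\quad a>0.\tag{1}$$

**Definition 3.1** (Separability). Data are *$\rho$-separable* if some $w$ has $\operatorname{mar}(w)\ge\rho$. If $\gamma=0$, we require $w\ge0$, since the weights cannot change sign.

On such data, $\rho^{q-1}\le\|g\|_q^{q-1}\le n^{1/p}$. Normalizing the step therefore multiplies all times below by a factor between $\rho^{q-1}$ and $n^{1/p}$.

**Discrete steps.** Write $\theta=\psi(u)$ with $\psi(u)=e^u-\frac{\gamma^2}{4}e^{-u}$, and put $\bar u=\psi^{-1}(a)$. Then $\psi'=\sqrt{\psi^2+\gamma^2}$ and $\psi''=\psi$, so (1) becomes $\dot u=\phi(g)$. The corresponding algorithm is

$$u^{k+1}=u^k+\eta_k\,\phi(g(\theta^k)),\qquad0<\eta_k\le\bar\eta.\tag{2}$$

For $\gamma=0$ this is an exponential update. The step sizes may be adaptive, which includes normalized steps. We assume $\sum_k\eta_k=\infty$, which does not restrict any finite run. We interpolate $u$ linearly, letting step $k$ last time $\eta_k$.

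**Definition 3.2** (Trajectory). A *trajectory* is any solution of (1), or any interpolated run of (2) started at $a\mathbf 1$. In both cases, almost everywhere,

$$\dot u(t)=\phi\big(g(\theta(\sigma(t)))\big)\qquad\text{with}\qquad(t-\bar\eta)_+\le\sigma(t)\le t .$$

**Definition 3.3** (Threshold). Let $\check\phi$ be the largest convex function below $\phi$ on $I$. For $\rho\in(0,1)$, set

$$\mu_p(\rho)=\max\{\check\phi(\rho),0\}^{p-1}.$$

Since $\check\phi\le\phi$, we have $\mu_p(\rho)\le\rho$. The function $\check\phi$ is nondecreasing, because it is convex and minimal at the left endpoint of $I$.

**Lemma 3.4.** *The threshold has the following values.*

1. *$\mu_2(\rho)=\rho$.*
2. *If $p>2$ and $I=[0,1]$, then $\mu_p(\rho)=\rho^{p-1}$.*
3. *If $p>2$ and $I=[-1,1]$, then*
$$\mu_p(\rho)=\big(1-\kappa_p(1-\rho)\big)_+^{p-1},\qquad\kappa_p=\max_{0\le x\le1}\frac{1+x^{q-1}}{1+x}>1 .$$
4. *If $p\ne2$ and $I=[-1,1]$, then $\mu_p(\rho)=0$ for all sufficiently small $\rho$.*

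*Proof.* In case 1, $\phi$ is linear. In case 2 it is concave, so $\check\phi(x)=x$. In case 3, $\kappa_p$ is the least slope of a line through $(1,1)$ that stays below $\phi$. This line also touches $\phi$ at a negative point, so it equals $\check\phi$ on $[0,1]$. This also gives case 4 for $p>2$. For $p<2$, use $\check\phi(0)\le\frac23\phi(\frac12)+\frac13\phi(-1)<0$ and continuity. $\square$

**Example 3.5.** For $p=4$ and $I=[-1,1]$, we have $\kappa_4=4/3$ and $\mu_4(\rho)=((4\rho-1)/3)_+^3$. The threshold vanishes at $\rho=1/4$ because the values $(1,-\frac18,-\frac18)$ have mean $1/4$, while their cube roots have mean $0$.

## 4 Margin characterization

Throughout this section, $\mu=\mu_p(\rho)$.

**Below the threshold.** Every margin below $\mu$ is reached quickly and then kept.

**Theorem 4.1.** *Suppose $\mu>0$. There is $C=C(p,I,\rho,a,\gamma)$ such that, on every $\rho$-separable dataset and for every $\varepsilon\in(0,1)$, every solution of (1) satisfies*

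$$\operatorname{mar}(\theta(t))\ge\mu-\varepsilon\qquad\text{for all }t\ge\frac C\varepsilon\log(2n+\log K).$$

*On a $\rho$-separable population, if a solution of (1) converges in direction, then its limit has margin at least $\mu$.*

The proof uses Jensen's inequality to show that some weight grows at rate $\check\phi(\rho)$, and Hölder's inequality to convert this growth into margin. It is given in Appendix A.

**Above the threshold.** Call data *$(s,\rho)$-planted* if three conditions hold:

- the maximum margin is $\rho$;
- the uniform vector on the first $s$ coordinates attains it;
- every maximizer is supported on these coordinates.

In the next two theorems, assume $\mu<\rho$ and fix $\varepsilon>0$. The first assumption holds for all $p>2$ and $\rho\in(0,1)$. The positive constants $s,c,C$ depend only on $(p,I,\rho,\varepsilon,a,\gamma,\bar\eta)$. A trajectory is *stalled at time $t$* if

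$$\operatorname{mar}(\theta(t))\le\mu+\varepsilon\qquad\text{and}\qquad\max_{j\le s}|\theta_j(t)|\le Ce^{-ct}\min_{j>s}\theta_j(t).\tag{3}$$

Once $Ce^{-ct}<1$, pruning the $s$ smallest weights of a stalled iterate deletes the support of every max-margin classifier.

**Theorem 4.2** (Exponential delay). *There is a set $\Sigma\subset I$ of at most eight numbers with the following property. For every $K\ge s$, there is an $(s,\rho)$-planted dataset of $K$ examples in $\Sigma^n$, with $K\le n\le CK$, on which every trajectory is stalled for all $t\le e^{cK}$. At these times, $\mathcal L(\theta(t))\le\exp(-e^{ct})$.*

In particular, algorithm (2) needs $e^{\Omega(n)}$ iterations under every bounded schedule. The loss bound shows that the delay is independent of how time is measured: the margin is still at most $\mu+\varepsilon$ when the loss is triply exponentially small. On the same data, the flow with $p=2$ reaches margin $\rho-\varepsilon$ in time $O(\log n)$.

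**Theorem 4.3** (Fixed dimension). *There are a dimension $n\le C$ and an $(s,\rho)$-planted sequence $z_0,z_1,\ldots\in I^n$ with the following property. Let $1\le N\le\infty$, and let $\pi$ be a probability vector with $\pi_i\ge4^{-i-1}$ for all $i<N$. Then every trajectory is stalled for all $t\le e^{cN}$.*

*If $N=\infty$, every trajectory converges in direction. The limit has margin at most $\mu+\varepsilon$ and is uniform on $(n-s)/2$ coordinates, none of which is among the first $s$.*

Both proofs are outlined in §5 and given in Appendix B.

**Corollary 4.4.** *In the fixed dimension of Theorem 4.3:*

1. *For every $K\ge2s$, some planted dataset of $K$ examples stalls every trajectory for time $e^{\Omega(K)}$.*
2. *The population $\pi_i=\frac1{(i+1)(i+2)}$ stalls every trajectory forever.*
3. *With probability tending to one, $K$ independent samples from this population stall every trajectory for time $e^{\Omega(K^{1/3})}$.*

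*Proof.* A dataset has the same dynamics as its empirical distribution. For part 1, take $\lceil K4^{-i-1}\rceil$ copies of $z_i$ for $i<\lfloor K/2\rfloor$. This uses at most $K/3+K/2$ examples, and we pad with copies of $z_0$.

Part 2 follows from $\pi_i/2\ge4^{-i-1}$. For part 3, let $N=\lfloor K^{1/3}\rfloor$. By the Chernoff bound, the probability that some $i<N$ has empirical frequency below $\pi_i/2$ is at most $N\exp(-K/(8(N+1)^2))$, which tends to zero. $\square$

## 5 Hard datasets: a clock made of features

The first $s$ features, which we call *informative*, rotate through a pattern such as the one in Example 3.5. All other features form the *background*. Their entries are slightly above $\mu$, so their weights grow at a steady rate whichever examples carry the loss.

Small differences between background entries make the loss concentrate on example $0$, then on example $1$, and so on. If consecutive stages have nearly equal lengths, each informative weight grows at the average of $\phi$ over the pattern. This rate is below that of the background, so the background stays in control. The averaging still works if each stage is longer than the previous one by a factor $1+h$, for a small constant $h$. Then $K$ stages last exponentially long.

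In Theorem 4.2, each example has a *timer* feature and an *anchor* feature. The timer falls behind its anchor while earlier examples are processed. Its own stage ends when it has caught up, so the length of a stage is proportional to the time already spent, plus a constant. In Theorem 4.3, the ratio of just two background weights serves as a clock for all examples.

## 6 Conclusion and future work

For finite $p$, the margin that the steepest-mirror flow can guarantee in subexponential time is governed by the convex envelope of the steepest operator's nonlinearity. For $p>2$ this margin is at most $\rho^{p-1}$, so the guarantee deteriorates geometrically on the way to sign descent.

The lower bounds are worst-case. They use repeated features, are built for a given initialization scale, and do not contradict asymptotic convergence on a fixed finite dataset. The upper bound is proved for the flow only. We make no claim about weight decay or about the Adam-based implementation of HORST, since Adam's memory can change late-phase behavior substantially [14]. It remains open whether an exponential delay survives random perturbations of the data.

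## A Proof of Theorem 4.1

Consider first a dataset. Put

$$r_*=\check\phi(\rho)>0,\qquad F=-\log\mathcal L,\qquad Q=\sum_j\psi'(u_j),\qquad G=\log(2n+\log K).$$

Then $F\le\|\theta\|_1\le Q$. Implied constants depend only on $(p,I,\rho,a,\gamma)$.

**Growth.** Take $w$ as in Definition 3.1, with $\|w\|_1=1$. If $I=[0,1]$, replace $w$ by $|w|$. Since $\phi$ is odd, Jensen's inequality gives

$$\frac d{dt}\langle w,u\rangle=\sum_j|w_j|\,\phi\big(\operatorname{sign}(w_j)g_j\big)\ge\check\phi(\langle w,g\rangle)\ge r_* .$$

So at time $t$, some $j$ with $w_j\neq0$ has $\operatorname{sign}(w_j)(u_j-\bar u)\ge r_*t$. A negative sign occurs only if $\gamma>0$. In either case,

$$\log Q(t)\ge r_*t-O(1).\tag{4}$$

**Fitting time.** We have $\dot F=\sum_j\psi'(u_j)|g_j|^q\ge0$ and $\dot Q=\sum_j\theta_j\phi(g_j)$. Since $|\theta_j|\le\psi'(u_j)$, we get $|\dot Q|\le Q$ and, by Hölder's inequality,

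$$|\dot Q|\le Q^{1/q}\dot F^{1/p},\qquad\langle\theta,g\rangle\le Q^{1/p}\dot F^{1/q}.\tag{5}$$

The first inequality says $\dot F\ge|p\frac d{dt}Q^{1/p}|^p$. Integrating and applying Jensen's inequality gives

$$F(t)-F(0)\ge p^pt^{1-p}\big|Q(t)^{1/p}-Q(0)^{1/p}\big|^p .$$

Here $Q(0)=O(n)$ and $F(0)\ge-an-\log K$. By (4), there is a time $\hat t=O(G)$ with $F(\hat t)\ge1$.

**From growth to margin.** For $t\ge\hat t$, define

$$\nu=(F/Q)^{q-1}\le1,\qquad V=Q/\nu,\qquad Z=(Q/F)^q\dot F/Q .$$

Using (5), the identity $q/p=q-1$, and $Z^{1/p}\le Z/p+1/q$, we obtain

$$\dot V=q(Q/F)^{q-1}\dot Q-(q-1)(Q/F)^q\dot F\le Q\big(qZ^{1/p}-(q-1)Z\big)\le Q=\nu V .$$

Moreover, $V\ge Q$ and $\log V(\hat t)\le q\log Q(\hat t)\le q(\log Q(0)+\hat t)=O(G)$. Together with (4), this yields

$$\int_{\hat t}^t\nu\ \ge\ \log V(t)-\log V(\hat t)\ \ge\ r_*t-O(G).\tag{6}$$

**Monotonicity.** On a dataset, $F\le\min_i\langle\theta,z_i\rangle\le\langle\theta,g\rangle$. Multiplying the two inequalities in (5) gives $F|\dot Q|\le Q\dot F$ for $t\ge\hat t$. Hence $\nu$ is nondecreasing, and (6) gives $\nu(t)\ge r_*-O(G/t)$. Once $t$ exceeds a large constant times $G$,

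$$\operatorname{mar}(\theta(t))\ge F/Q=\nu^{p-1}\ge\mu-O(G/t).$$

**Populations.** For a population, $F\le\|\theta\|_1$ and $F(0)\ge-an$. The derivation of (6) is therefore unchanged, with $G=\log 2n$, and it gives $\limsup F/Q\ge\mu$. Also, $\|\theta\|_1\ge Q-n\gamma\to\infty$, and each example in the support satisfies $\langle\theta,z_i\rangle\ge F+\log\pi_i$. Dividing by $\|\theta\|_1$ proves the claim about the limit direction. $\square$

## B Proofs of the lower bounds

### B.1 The common construction

Fix $m,m'$ with $\mu<m<m'<\min\{\rho,\mu+\varepsilon\}$. Put $\omega=\phi(m)$, so that $\omega>\max\{\check\phi(\rho),0\}$.

**Lemma B.1.** *There are $s\ge2$ and $v_1,\dots,v_s\in I$, taking at most three values, with mean $\rho$ and with $r:=\frac1s\sum_l\phi(v_l)\in[0,\omega)$.*

*Proof.* In one dimension, the convex envelope is attained by two-point mixtures. Thus there are $x,x'\in I$ and $\vartheta\in(0,1)$ with

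$$\vartheta x+(1-\vartheta)x'=\rho,\qquad\vartheta\phi(x)+(1-\vartheta)\phi(x')=\check\phi(\rho).$$

Take $\lfloor\vartheta s\rfloor$ entries equal to $x$, one entry between $x$ and $x'$, and the rest equal to $x'$, so that the mean is exactly $\rho$. Then $r\le\check\phi(\rho)+2/s<\omega$ for large $s$. If $r<0$, move the vector linearly toward $\rho\mathbf 1$ until $r=0$. $\square$

Extend $v$ periodically. The first $s$ entries of example $i=0,1,\ldots$ are $(v_{i+1},\dots,v_{i+s})$. All background entries will lie in $[m,m']$.

Any such data containing $z_0,\dots,z_{s-1}$ are $(s,\rho)$-planted. Indeed, the uniform vector on the first $s$ coordinates has margin $\rho$. Conversely, the average of $z_0,\dots,z_{s-1}$ equals $\rho$ on these coordinates and lies in $(0,\rho)$ on the others. This bounds every margin by $\rho$ and determines the support in the case of equality.

**Constants.** Set

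$$\delta=\frac{\omega-r}{10}\le\frac1{10},\qquad h=\frac{\delta}{2s+4}.$$

Choose $\delta'\in(0,1)$ such that $|\phi(x)-\phi(x')|\le\delta$ whenever $x,x'\in I$ and $|x-x'|\le2\delta'$. Each proof then chooses a large $T\ge4/h$, and finally a large integer $d$. Every background feature is repeated at least $d$ times, and copies of a feature always have equal weights. Neither $T$ nor $d$ depends on $K$, $N$ or the trajectory.

**The invariant.** Every background coordinate satisfies $\dot u_j\ge\omega$. Since $\psi'\ge\psi$ and $\psi(u)e^{-u}$ is nondecreasing,

$$\theta_j(t)\ge ae^{\omega t},\qquad ae^{-\bar u}\le\theta_je^{-u_j}\le1\qquad(j>s).\tag{7}$$

We will maintain the inequality

$$|u_j(t)-\bar u|<(\omega-\delta)t+T\qquad(j\le s).\tag{H}$$

Since $|\psi(u)|\le\psi'(\bar u)e^{|u-\bar u|}$, it implies

$$E(t):=\sum_{j\le s}|\theta_j(t)|\le s\psi'(\bar u)e^Te^{(\omega-\delta)t}.\tag{8}$$

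Let $W\ge dae^{\omega t}$ be the total background weight. Then $\operatorname{mar}(\theta)\le m'+E/W$, and (8) gives $E/W=O(1/d)$ for fixed $T$. Hence, for large $d$, (H) implies that the trajectory is stalled at time $t$.

**Definition B.2.** A trajectory *cycles up to time $t$* if there are times $0=t_0<\dots<t_k\le t$ such that, with $\Lambda_i=h(T+t_i)$:

1. $|t_{i+1}-t_i-\Lambda_i|\le\delta\Lambda_i$ for $i<k$, and $t-t_k\le2\Lambda_k$;
2. for $i<k$, we have $\lambda_i(\theta(\sigma(\cdot)))\ge1-\delta'$ on $[t_i,t_{i+1}]$, outside a set of measure at most $\delta\Lambda_i$.

**Lemma B.3.** *If a trajectory cycles up to time $t$, then (H) holds at $t$.*

*Proof.* Fix $j\le s$ and put $P_i=\phi(v_{i+j})-r$, so that $|P_i|\le2$. During stage $i<k$, the quantity $|\dot u_j-r-P_i|$ is at most $\delta$ outside the exceptional set and at most $2$ on it. Hence

$$\Big|\int_{t_i}^{t_{i+1}}(\dot u_j-r)-P_i\Lambda_i\Big|\le\big(\delta(1+\delta)+2\delta+2\delta\big)\Lambda_i\le6\delta(t_{i+1}-t_i).$$

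Any $s$ consecutive $P_i$ sum to zero, so all sums of consecutive $P_i$ are at most $2s$ in absolute value. As $\Lambda_i$ increases, summation by parts gives $|\sum_{i<k}P_i\Lambda_i|\le2s\Lambda_k$. The interval $[t_k,t]$ contributes at most $4\Lambda_k$. Therefore

$$|u_j(t)-\bar u-rt|\le6\delta t+(2s+4)h(T+t)=7\delta t+\delta T .$$

Since $0\le r=\omega-10\delta$, (H) follows. $\square$

### B.2 Proof of Theorem 4.2

**Construction.** Put $\Delta=(\phi(m')-\omega)/4$. For $x\in[-1,3]$, let

$$\zeta(x)=\phi^{-1}\big(\omega+(1+x)\Delta\big)\in[m,m'].$$

Choose $T$ so that $b=e^{3h\Delta T}$ is an integer. The examples are $i=0,\dots,K-1$. For each $j=0,\dots,K-1$, add two background features with the following entries on example $i$.

| Feature | Copies | $i<j$ | $i=j$ | $i>j$ |
|---|---|---|---|---|
| anchor $A_j$ | $bd$ | $\zeta(0)$ | $\zeta(0)$ | $\zeta(1)$ |
| timer $B_j$ | $d$ | $\zeta(-3h)$ | $\zeta(3)$ | $\zeta(2)$ |

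The data take at most $3+5$ values, and $n=s+(b+1)dK$.

For $j\le K-2$, the background contribution to $\langle\theta,z_{j+1}-z_j\rangle$ is

$$\Gamma_j=d\big(c_1b\,\theta_{A_j}+c_2\theta_{B_{j+1}}-c_3\theta_{B_j}\big),$$

where $c_1=\zeta(1)-\zeta(0)$, $c_2=\zeta(3)-\zeta(-3h)$ and $c_3=\zeta(3)-\zeta(2)$ are positive. The informative contribution is at most $2E$ in absolute value. Define

$$X_j=u_{B_j}-u_{A_j}-\log b,\qquad Y_j=u_{B_j}-u_{B_{j+1}}.$$

By (7), there are $C_1,c_4>0$, independent of $T$, $d$ and $K$, such that at every time $t$,

$$X_j\le-C_1\ \Longrightarrow\ \Gamma_j\ge c_4de^{\omega t},\qquad\quad X_j,Y_j\ge C_1\ \Longrightarrow\ \Gamma_j\le-c_4de^{\omega t}.\tag{9}$$

Put $\ell=\bar\eta+(2C_1+1)/\Delta$ and $C_2=16\Delta\ell+1$. Take $T$ large enough that

$$\delta hT>\ell+(C_1+C_2+1)/\Delta.\tag{10}$$

Then $X_j(0)=-3h\Delta T<-C_1-1$. Set $t_0=0$ and $t_K=\infty$. For $j\le K-2$, let $t_{j+1}\in(0,\infty]$ be the first time at which $X_j=-C_1$.

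We claim that, before $t_{\max}=T((1+h/2)^{K-1}-1)$, inequality (H) holds together with the following statements for all $j\le K-2$:

- **(a)** If $t\le t_j$, then $X_j(t)<-C_1-1$.
- **(b)** If $t\ge t_{j+1}$, then $Y_j(t)>C_1$ and $X_j(t)>\Delta(t-t_{j+1})-C_1-1$.

The set of times at which one of these statements fails is closed and does not contain $0$. Suppose that its first element is $t^*<t_{\max}$. By (a) and continuity, $t_{j+1}\le t^*$ implies $t_j<t_{j+1}$. So for some $k$ we have $t_0<\dots<t_k\le t^*$, and $t_i>t^*$ for all $i>k$.

**The loss concentrates.** Let $t<t^*$ and $\sigma=\sigma(t)$, and evaluate $\lambda$ at $\theta(\sigma)$. Call example $i$ *live* if $t_i\le t\le t_{i+1}+\ell$. Put

$$\chi(t)=\exp\big(2E(\sigma)-c_4de^{\omega\sigma}\big).$$

If $t<t_i$, then $X_{i-1}(\sigma)\le-C_1$, and (9) gives $\lambda_i\le\chi\lambda_{i-1}$. If $t>t_{i+1}+\ell$, then (b) gives $X_i(\sigma),Y_i(\sigma)\ge C_1$, and so $\lambda_i\le\chi\lambda_{i+1}$. The examples that are not live therefore have total mass at most $2\chi(t)$.

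For large $d$, (8) gives $\chi(t)\le\exp(-\frac12c_4de^{\omega(t-\bar\eta)})$. Both the supremum and the integral of this bound over $t\ge0$ tend to zero as $d\to\infty$. Also, $\phi$ is Lipschitz on $[m,m']$. We can thus choose $d$ so that:

- $2\chi\le\delta'$;
- conditioning $\lambda$ on the live examples changes each background velocity $\dot u_j$ by a function whose absolute value has integral at most $1/4$ on $[0,t^*]$.

**The background weights are determined by the stage times.** Outside $[t_j,t_j+\ell]\cup[t_{j+1},t_{j+1}+\ell]$, all live examples belong to a single column of the table for $A_j$ and $B_j$. They satisfy $i<j$ before $t_j$, $i=j$ between $t_j$ and $t_{j+1}$, and $i>j$ afterwards.

Background velocities lie in an interval of length $4\Delta$. Integrating the velocities given by the table therefore makes an error of at most $8\Delta\ell+1/4$ per coordinate. Write $x\wedge y=\min\{x,y\}$ and $\tau_j(t)=t\wedge t_{j+1}-t\wedge t_j$. We obtain

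$$\big|X_j(t)-3\Delta\big[\tau_j(t)-h(T+t\wedge t_j)\big]\big|\le C_2\qquad(t\le t^*\wedge t_{j+1}),\tag{11}$$

$$\big|Y_j(t)-\Delta\big[(3+3h)\tau_j(t)-\tau_{j+1}(t)\big]\big|\le C_2\qquad(t\le t^*).\tag{12}$$

**Inequality (H) holds at $t^*$.** For $j<k$, evaluate (11) at $t_{j+1}$, where $X_j=-C_1$. With (10), this gives

$$|t_{j+1}-t_j-\Lambda_j|\le\frac{C_1+C_2}{3\Delta}\le\delta\Lambda_j .$$

In particular, $T+t_{j+1}\ge(1+h/2)(T+t_j)$. Since $t_k\le t^*<t_{\max}$, it follows that $k\le K-2$. Now $X_k(t^*)\le-C_1$ and (11) give $t^*-t_k\le(1+\delta)\Lambda_k$.

For $j<k$, only example $j$ is live on $(t_j+\ell,t_{j+1})$, and $\ell\le\delta\Lambda_j$. So the trajectory cycles up to $t^*$, and Lemma B.3 gives (H).

**Statements (a) and (b) hold at $t^*$.** If $t^*\le t_j$, then (11) and (10) give $X_j(t^*)\le-3\Delta hT+C_2<-C_1-1$. This is (a).

If $t^*\ge t_{j+1}$, then $\tau_j(t^*)\ge0.9\Lambda_j$ and $\tau_{j+1}(t^*)\le1.1\Lambda_{j+1}\le1.4\Lambda_j$. By (12) and (10),

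$$Y_j(t^*)\ge\Delta hT-C_2>C_1 .$$

Finally, $t_{j+1}>t_j+\ell$, so after $t_{j+1}$ all live examples satisfy $i\ge j$. On them, the entries of $B_j$ are at least $\zeta(2)$ and those of $A_j$ are at most $\zeta(1)$. Hence

$$X_j(t^*)\ge-C_1+\Delta(t^*-t_{j+1})-\tfrac12 .$$

This proves (b) and contradicts the choice of $t^*$.

**Conclusion.** The trajectory is stalled before $t_{\max}$. Since $hT\ge4$ and $K\ge2$, we have $t_{\max}>(1+h/2)^K$. For large $d$, every example also satisfies

$$\langle\theta,z_i\rangle\ge mW-E\ge mW/2\ge Ke^{\omega t}$$

at these times. Thus $\mathcal L\le K\exp(-Ke^{\omega t})\le\exp(-e^{\omega t})$. $\square$

### B.3 Proof of Theorem 4.3

**Construction.** Put $D=\phi(m')-\phi(m)$, and choose a small $\xi>0$ with

$$\phi(m'-\xi)-\phi(m+\xi)\ge D/(1+\delta).$$

In this proof, let $C_1=\bar u+\log(2/a)>0$ and $\ell=\bar\eta+2C_1/D$. Take $T$ with $\delta hT\ge2\ell$, and set $H_i=DT((1+h)^i-1)$.

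The background consists of $d$ copies each of a slow and a fast feature, so $n=s+2d$. Their entries on example $i$ are, respectively,

$$m+\xi\sum_{l=1}^i2^{-l}\qquad\text{and}\qquad m'-\xi\sum_{l=1}^i2^{-l}e^{-H_l}.$$

Denote their weights by $\theta_-$ and $\theta_+$, and put $X=u_+-u_-$.

**Stage lengths.** Whatever $\lambda$ is, we have $D/(1+\delta)\le\dot X\le D$. Define $t_i$ by $X(t_i)=H_i$. Then both $t_{i+1}-t_i$ and $\Lambda_i=h(T+t_i)$ lie between $hT(1+h)^i$ and $(1+\delta)hT(1+h)^i$. So the first condition of Definition B.2 holds at every time.

**The loss concentrates.** The background contribution to $\langle\theta,z_l-z_{l-1}\rangle$ is

$$d\xi2^{-l}\big(\theta_--e^{-H_l}\theta_+\big).$$

By (7), it is at least $d\xi2^{-l-1}\theta_-$ if $X\le H_l-C_1$. It is at most $-d\xi2^{-l-1}\theta_-$ if $X\ge H_l+C_1$.

Let $i<N$, $t\in[t_i+\ell,t_{i+1}-\ell]$ and $\sigma=\sigma(t)$. Then $H_i+C_1\le X(\sigma)\le H_{i+1}-C_1$. So the background part of $\langle\theta(\sigma),z_l\rangle$ decreases in $l$ up to $l=i$ and increases afterwards. Comparing every other example with example $i$ gives

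$$1-\lambda_i(\theta(\sigma))\le4^{i+1}\exp\big(2E(\sigma)-d\xi a\,2^{-i-2}e^{\omega\sigma}\big).\tag{13}$$

Since $\sigma\ge t_i\ge T((1+h)^i-1)$, the factor $2^i$ is bounded by a fixed polynomial in $\sigma$. If (H) holds at $\sigma$, then $E(\sigma)=O(e^{(\omega-\delta)\sigma})$ by (8). Consequently, a single large $d$ makes the right side of (13) at most $\delta'$ for all such $i$ and $\sigma$.

**Conclusion.** Suppose that (H) first fails at a finite time $t^*\le t_N$, where $t_\infty=\infty$. The exceptional set in each completed stage has measure at most $2\ell\le\delta\Lambda_i$. So the trajectory cycles up to $t^*$, which contradicts Lemma B.3. It is therefore stalled until

$$t_N\ge T\big((1+h)^N-1\big)\ge(1+h)^N .$$

If $N=\infty$, then (3) holds forever and $X\to\infty$. Thus $\theta/\|\theta\|_1$ converges to the uniform vector on the $d$ copies of the fast feature, whose margin is at most $m'<\mu+\varepsilon$. $\square$
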